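# Quasi-polynomial bounds for exact minimization of the Gaussian mixing entropy on the line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dumont (2022) selects a classification and its number of classes by minimizing the mixing entropy, and describes exact minimization as NP-hard. We study his main example, Gaussian densities on the line with free means and variances, the variances being bounded below so that the minimum is finite. For $n$ rational observations, an exact minimizer and the empirical relative entropic order can be computed in time $n^{O(\log n)}$, up to a factor polynomial in the bit length. This case is therefore not NP-hard unless NP has quasi-polynomial algorithms. Our main result goes in the other direction. We encode a 3-SAT formula with $v$ variables in an unweighted sample of size $2^{O(\sqrt v)}$ whose order reveals whether the formula is satisfiable. Under the Satisfiability Hypothesis, no algorithm computes the order in worst-case time $n^{O((\log n)^{1-\epsilon})}$, for any $\epsilon>0$. Without any hypothesis, there are samples in which moving one observation takes the optimal classification through $n^{\Omega(\log n)}$ values.

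**Keywords:** Mixing entropy, Classification likelihood, Order selection, Computational complexity, Parametric shortest paths

## 1 Introduction

Model-based clustering often proceeds by maximizing a classification likelihood, for instance with the CEM algorithm of Celeux and Govaert (1992). When the class proportions enter this likelihood, it can also choose the number of classes (Biernacki and Govaert (1997), Tabor and Spurek (2014)). Dumont (2022) rewrites the criterion as a mixing entropy. He calls the selected number of classes the empirical relative entropic order $r^n$, and proves its consistency under compactness, boundedness and uniqueness assumptions.

These results concern global minimizers. In Section 6 of his paper, Dumont infers from the exponential number of classifications that exact minimization is NP-hard. He then proposes a heuristic and runs it on univariate data, in particular with the Gaussian family. We ask how efficient an exact replacement for this heuristic can be in the Gaussian case.

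The literature treats the cases on both sides of this one. On the line, $k$-means is polynomial because optimal classes are intervals (Fisher (1958), Bellman (1973)). Nielsen and Nock (2014) extend the dynamic program to complete likelihoods whose densities cross once, and point out that it may fail for Gaussians with unequal variances. In the plane, $k$-means is NP-hard (Mahajan et al. (2012)), and so is maximum likelihood for spherical Gaussian mixtures in general dimension (Tosh and Dasgupta (2018)). Blömer et al. (2016) study approximations of the Gaussian classification likelihood. For unequal variances on the line and a free number of classes, we know of no earlier hardness result or subexponential exact algorithm.

With variances bounded below, we give an exact algorithm running in time $\exp(O(\log^2n))$. We then show that, under the Satisfiability Hypothesis of Stearns and Hunt (1990), the power $2$ cannot be lowered, even if only $r^n$ is required.

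The lower bound comes from an explicit sample. A row of narrow classes exchange observations with their neighbours, and their nearly optimal configurations are lattice paths. One wide class collects a few observations between them, and its mean couples all parts of the path. One further group of observations either joins the wide class or stays alone, according to the value of the best path.

Several tools come from parametric shortest paths. The algorithm uses the doubling argument of Gusfield (1980), which Nikolova et al. (2006) applied to nonlinear path objectives. Bounds for several parameters are due to Gajjar and Radhakrishnan (2019) and Chillara et al. (2026). The recursion of Section 5 adapts the mirror-image constructions of Carstensen (1983) and Mulmuley and Shah (2001). The use of convex quadratic jump costs to make such a construction planar is due to Gajjar and Radhakrishnan (2019). Our main task is to realize the resulting path problem by a plain sample, with no control over the number of classes or their parameters.

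Section 2 gives the setting and three optimality conditions. Section 3 contains the algorithm. Section 4 states the lower bounds. Section 5 introduces the intermediate problem on lattice paths. The construction of the sample and the proofs of the lower bounds are in Section 6.

## 2 Main setting and optimal classifications

### 2.1 Basic definitions

A sample is a list $z_1\le\dots\le z_n$ of $n\ge2$ rationals of bit length at most $\beta$. Repetitions are allowed, and each one counts in $n$. An *atom* is a value together with all its repetitions.

Let $g_\theta$ be the Gaussian density with mean and standard deviation $\theta=(\mu,\sigma)\in\mathbb R\times[1,\infty)$. Without a lower bound on $\sigma$ the infimum of the criterion is $-\infty$ (Dumont (2022), Remark 7.1). The value $1$ only fixes the unit of length.

Minimizers of the empirical mixing entropy are hard classifications (Dumont (2022), Theorem 3.3 and Section 5.1), so we work with partitions $\Pi$ of the observations. For a class $A$ with mean $\mu_A$ and variance $v_A$, put
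$$\sigma_A^2=\max(1,v_A),\qquad g_A=g_{(\mu_A,\sigma_A)},\qquad f_A=|A|\,g_A .$$
Define its *score* and its *cost* by
$$\ell_A(z)=\log\frac{|A|}{\sigma_A}-\frac{(z-\mu_A)^2}{2\sigma_A^2},\qquad c(A)=-\sum_{z\in A}\ell_A(z)=|A|\Big(\log\frac{\sigma_A}{|A|}+\frac{v_A}{2\sigma_A^2}\Big).\tag{1}$$
With $c(\Pi)=\sum_{A\in\Pi}c(A)$, the mixing entropy of $\Pi$ is $c(\Pi)/n+\log(n\sqrt{2\pi})$.

A partition is *$r$-optimal* if it minimizes $c$ among partitions with at most $r$ classes. These partitions describe Dumont's set $\mathcal D_r^n$. A partition is *optimal* if it is $n$-optimal. The order $r^n$ is the largest number of classes of an optimal partition.

### 2.2 Optimality conditions

Write $\ell_{w,\theta}=\log(\sqrt{2\pi}\,w\,g_\theta)$. For nonempty $A$,
$$c(A)=\min_{w>0,\ \theta}\Big\{w-\sum_{z\in A}\big(1+\ell_{w,\theta}(z)\big)\Big\},\tag{2}$$
and the minimum requires $w=|A|$. We set $c(\emptyset)=0$. Using in (2) the parameters of $A$ for $A\cup\{z\}$, and conversely, we get
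$$-1-\ell_{A\cup\{z\}}(z)\le c(A\cup\{z\})-c(A)\le-1-\ell_A(z).\tag{3}$$

**Lemma 2.1.** *Let $\Pi$ be $r$-optimal and let $A\in\Pi$.*

1. *If $A'$ is another class, then $\ell_A(z)>\ell_{A'}(z)$ for all $z\in A$. In particular no atom is split.*
2. *If $A'$ is another class, then $\sum_{z\in A}g_A(z)/f_{A'}(z)\ge e$.*
3. *If $\Pi$ is optimal and $z\in A$ has multiplicity $w$, then $\ell_A(z)\ge\log w-1$.*

*Proof.* Move one observation $z$ from $A$ to $A'$, and bound the new costs by (2) with the old parameters. The bound is strict because the sizes have changed. Hence the cost increases by less than $\ell_A(z)-\ell_{A'}(z)$, which gives point 1.

By (2), $c(A\cup A')\le c(A')-\sum_{z\in A}(1+\ell_{A'}(z))$. Merging cannot lower the cost, so the average of $\log(f_A/f_{A'})$ over $A$ is at least $1$. Jensen's inequality gives point 2.

By (2) again, making the atom $z$ a separate class increases the cost by at most $w(1+\ell_A(z))-w\log w$. This gives point 3. ∎

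Point 2 is a counterpart, for hard classification, of the gradient condition of Lindsay (1983).

## 3 Exact computation of a minimizer

**Theorem 3.1.** *Given a sample and $1\le r\le n$, one can compute in time $n^{O(\log 2r)}\beta^{O(1)}$ an $r$-optimal partition with the largest possible number of classes. In particular, $r^n$ is computable in time $n^{O(\log n)}\beta^{O(1)}$.*

*Proof.* **Separation of costs.** The main theorem of Nesterenko and Waldschmidt (1996) implies the following. There is an explicit constant $C$ such that $|\log x-y|\ge\exp(-b^C)$ for all rationals $x>0$, $x\ne1$, and $y$ of bit length at most $b\ge2$.

By (1), twice the difference between the costs of two partitions of a subsample equals $\log x-y$, with $x,y$ rational of bit length $(n\beta)^{O(1)}$. So distinct costs differ by at least a known rational $\gamma=2^{-(n\beta)^{O(1)}}$, the case $x=1$ being immediate.

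Put $c'(\Pi)=c(\Pi)-\gamma|\Pi|/(2n)$. Minimizing $c'$ minimizes $c$ and breaks ties in favour of more classes. Distinct values of $c'$ differ by at least $\gamma/(2n)$, so they can be compared in polynomial time.

**Reduction to paths.** For $i\le j$ and $q\le r$, we compute a minimizer $\Pi(i,j,q)$ of $c'$ among partitions of $z_i,\dots,z_j$ into at most $q$ classes. We proceed by induction on $j-i$.

Let $\Pi$ be such a minimizer and let $A$ be the class of $z_i$. Every other class $A'$ lies in a single maximal run of consecutive indices outside $A$. Otherwise, by Lemma 2.1(1), the polynomial $\ell_A-\ell_{A'}$, of degree at most two, would change sign three times. (For nested optima in other clustering problems, see Boros and Hammer (1989).) On each run we may substitute the minimizer already computed for the same bound on the number of classes.

Consider the acyclic graph with vertices $(u,h)$, where $i\le u\le j$ and $1\le h\le q$. For $u<u'$ it has two kinds of arcs.

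- The arc $(u,h)\to(u',h)$ adds $z_{u+1},\dots,z_{u'}$ to the class of $z_i$. Its length is the sum of $\lambda_0+\lambda_1z+\lambda_2z^2$ over these observations, where $\lambda\in\mathbb R^3$ is a parameter.
- For $h'>h$, the arc $(u,h)\to(u',h')$ uses $\Pi(u+1,u',h'-h)$. Its length is a rational within $\gamma/(8n^2)$ of the value of $c'$ on that partition.

Each path from $(i,1)$ to a vertex $(j,h)$ describes a partition into at most $q$ classes. Some minimizer containing $A$ is described by a path with at most $2q$ arcs.

Take for $\lambda$ the coefficients of $-1-\ell_A$. By (2), any path with the same ends and no greater length describes a partition whose value of $c'$ is at most $c'(\Pi)+\gamma/(4n)$. That partition is therefore a minimizer. It remains to list paths that include a shortest one for every $\lambda$.

**Listing the paths.** Suppose that $\mathbb R^3$ is covered by closed polyhedra with the following property: on each of them, for each pair of vertices, one known path is shortest among those with at most $2^l$ arcs, whenever such paths exist. For $l=0$ one polyhedron suffices.

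To pass to $l+1$, we compare at most $n^2$ concatenations for each of at most $n^4$ pairs. Their lengths are affine in $\lambda$. Thus at most $n^8$ planes cut each polyhedron into $O(n^{24})$ pieces on which all comparisons are settled. The coefficients have polynomial bit length, and the pieces are found by linear programming.

After $\lceil\log_22q\rceil$ rounds we have $n^{O(\log 2q)}$ paths. We evaluate $c'$ on the partitions they describe and keep the best. ∎

**Remark 3.2.** Neither computing $r^n$ nor computing an $r$-optimal partition is NP-hard in this setting, unless every problem in NP can be solved in time $\exp(O(\log^2 b))$ on inputs of length $b$. This says nothing about other families of densities or higher dimensions.

## 4 Lower bounds for the relative entropic order

A *constraint system of size $(k,B)$*, with $k,B\ge2$, has $k$ variables with values in $\{1,\dots,B\}$. For each set of one, two or three variables, it lists the allowed joint values. A solution is an assignment allowed by all the lists.

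**Theorem 4.1.** *From a constraint system of size $(k,B)$ one can compute, in time $(2^kB)^{O(1)}$, an integer $r_0$ and a sample of size $n\le(2^kB)^{O(1)}$ and bit length $O(\log^2n)$ with the following property. Every optimal partition has $r_0+1$ classes if the system has a solution, and $r_0$ classes otherwise.*

Consider the following assumption, which follows from the Satisfiability Hypothesis of Stearns and Hunt (1990).

**A1.** For no $\epsilon>0$ can 3-SAT with $v$ variables be solved in time $\exp(O(v^{1-\epsilon}))$.

**Corollary 4.2.** *Consider algorithms that compute $r^n$, or an optimal partition, on all samples of bit length $O(\log^2n)$.*

1. *A running time $\exp(O((\log n)^\alpha))$, with $\alpha\ge1$, gives an algorithm for 3-SAT running in time $\exp(O(v^{\alpha/2}))$. Under A1, the smallest possible $\alpha$ is exactly $2$.*
2. *A polynomial running time implies $\mathrm{FPT}=\mathrm W[1]$.*

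*Proof.* Split the $v$ Boolean variables into $k=\lceil\sqrt v\rceil$ groups of at most $k$, and take $B=2^k$. Each clause involves at most three groups, and Theorem 4.1 gives $\log n=O(\sqrt v)$. Theorem 3.1 attains $\alpha=2$.

The existence of a $k$-clique in a graph with $B$ vertices is also a system of size $(k,B)$. A polynomial algorithm would decide it in time $2^{O(k)}B^{O(1)}$. ∎

The same construction gives a statement free of any hypothesis.

**Theorem 4.3.** *There is $c_0>0$ such that the following holds for infinitely many $n$. There are $n-1$ fixed observations, and at least $n^{c_0\log n}$ positions for one more, such that no partition is optimal for two of these positions.*

Theorems 4.1 and 4.3 are proved in Section 6.

**Remark 4.4.**

1. If all classes have the same known variance, differences of scores are affine. Optimal classes are then intervals and the problem is polynomial. The difficulty comes from the unequal variances.
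2. The bounds concern exact minimization in the worst case. The competing partitions below differ in cost by very small amounts, and we make no claim about approximation or typical i.i.d. samples.
3. We do not assume the stronger Exponential Time Hypothesis, which recent preprints are reported to refute. See the discussion in arXiv:2612.39373, Section 6.

## 5 Connection with lattice paths

Let $S_1,\dots,S_{2^k}$ be the subsets of $\{1,\dots,k\}$ in the order of the reflected Gray code. Let $R\ge1$ be an integer, and let $y$ map these subsets to $\{0,\dots,R\}$. We call $y$ *additive* if $y(S)=y(\emptyset)+\sum_{i\in S}j_i$ for some increments $j_1,\dots,j_k$.

**Lemma 5.1.** *In time $(2^kR)^{O(1)}$ one can compute integers $\alpha_l,\gamma_l$ and $J_l>0$, of $O(k(k+\log R))$ bits, such that*
$$Q(y)=\sum_l\alpha_l\,y(S_l)^2+\sum_{l<2^k}J_l\big(y(S_{l+1})-y(S_l)\big)^2,\qquad s(y)=\sum_l\gamma_l\,y(S_l)$$
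*satisfy $Q(y)\ge s(y)^2$, with equality if and only if $y$ is additive. Two additive maps have the same value of $s$ if and only if they have the same increments.*

*Proof.* Put $D_1=\emptyset$ and $D_i=\{i-1\}$ for $i>1$. Up to sign, the differences $y(S_{l+1})-y(S_l)$ are the numbers
$$d_{i,S}=y(S\cup D_i\cup\{i\})-y(S\cup D_i),\qquad 1\le i\le k,\quad S\subseteq\{i+1,\dots,k\}.$$
The *block* $(i,S)$ consists of the sets $S\cup S'$ with $S'\subseteq\{1,\dots,i\}$. These sets are consecutive in the code. So $y$ is additive on the block as soon as, for each $h\le i$, the differences $d_{h,\cdot}$ inside it are all equal.

Let $\rho=2^{-k-5}/R$. For a real $\lambda$, define $E_{0,S}=\lambda^2$ and
$$F_{i,S}=\lambda\,y(S)-\tfrac12\sum_{h=1}^i\rho^h\big[y(S\cup\{h\})^2-y(S)^2-d_{h,S}^2\big],$$
$$E_{i,S}=E_{i-1,S}+E_{i-1,S\cup\{i\}}+2^{i+1}\rho^i\big(F_{i-1,S}-F_{i-1,S\cup\{i\}}\big)+2^i\rho^{2i}d_{i,S}^2 .$$
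Suppose that $y$ is additive on the block $(i,S)$, and put $\lambda_i=\sum_{h\le i}\rho^hj_h$. The bracket equals $2y(S)j_h$, and induction on $i$ gives
$$F_{i,S}=y(S)(\lambda-\lambda_i),\qquad E_{i,S}=2^i(\lambda-\lambda_i)^2.\tag{4}$$
So $\min_\lambda E_{k,\emptyset}=0$ when $y$ is additive.

Suppose now that $y$ is not additive. Let $i$ be the smallest index for which $d_{i,S}$ depends on $S$. Then (4) holds on every block $(i,S)$, with common increments $j_1,\dots,j_{i-1}$. Write $\lambda=\lambda_{i-1}+\rho^iw$ and $\Delta=\max_S|w-d_{i,S}|$, so that $\Delta\ge1/2$. We have
$$\sum_SE_{i,S}\ge2\rho^{2i}\Delta^2,\qquad |F_{h,S}|\le R\rho^i\Delta+2R^2\rho^{i+1}\le2R\rho^i\Delta\quad(h\ge i).$$
There are $2^{k-h}$ blocks $(h,S)$. Unrolling the recursion down to $i$ therefore gives
$$E_{k,\emptyset}\ge2\rho^{2i}\Delta^2-2^{k+1}\cdot2\rho^{i+1}\cdot4R\rho^i\Delta=\rho^{2i}\Delta\,(2\Delta-\tfrac12)\ge\rho^{2i}/4 .$$

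Finally, $E_{k,\emptyset}=2^k\lambda^2+\lambda s_0(y)+Q_0(y)$, where $s_0$ and $Q_0$ have the forms in the statement. The coefficient of $d_{i,S}^2$ is at least $2^i\rho^{2i}-\sum_{h>i}2^h\rho^{h+i}>0$. Take $s=\rho^{-k}s_0$ and $Q=2^{k+2}\rho^{-2k}Q_0$. These have integer coefficients, and $Q-s^2$ is a positive multiple of $\min_\lambda E_{k,\emptyset}$. On additive maps $s_0=-2^{k+1}\lambda_k$, and $\lambda_k$ determines the increments because $1/\rho>2R+1$. ∎

A *path problem* consists of integers $1\le I\le T$, a set $\mathcal T\subseteq\{3,\dots,T-2\}$, and integer tables $U_t$ ($0\le t\le T+1$) and $s_\tau$ ($\tau\in\mathcal T$) on $\{0,\dots,I\}$. The elements of $\mathcal T$ are at mutual distance at least $5$, and $\mathcal T$ is invariant under $\tau\mapsto T+1-\tau$.

A *path* is a sequence $b=(b_0,\dots,b_{T+1})$ with $b_0=0$, $b_{T+1}=I$ and steps in $\{0,1\}$. Put
$$U(b)=\sum_tU_t(b_t),\qquad s(b)=\sum_{\tau\in\mathcal T}s_\tau(b_\tau),\qquad \operatorname{rise}(b)=\sum_{\tau\in\mathcal T}(b_{\tau+2}-b_{\tau-2}).$$
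A path is *admissible* if $\operatorname{rise}(b)=0$. We require that admissible paths exist.

**Proposition 5.2.** *From a system of size $(k,B)$ one can compute, in time $(2^kB)^{O(1)}$, a path problem with $2^kB\le T\le(2^kB)^{O(1)}$ and entries of $O(\log^2T)$ bits, such that $U\ge s^2$ on admissible paths. The number of values of $s$ on the admissible paths with $U=s^2$ equals the number of solutions of the system.*

*Proof.* Let $D=4(kB)^3$ and $\chi(x)=x+Dx^2+D^2x^3$. Code the value $u$ of variable $i$ by $\chi((i-1)B+u)$. A sum of at most three codes determines the first three power sums of the arguments, hence the arguments themselves. Take $R=k\chi(kB)$.

For each $S$ with $|S|\le3$, add $1$ to $Q(y)$ unless $y(S)$ is the sum of the codes of an allowed assignment of $S$. For $S=\emptyset$ this sum is $0$. By Lemma 5.1, the zeros of the modified $Q-s^2$ correspond bijectively to the solutions, and $s$ separates them.

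Divide the steps of the path into $2^k$ plateaus of four steps, which are preceded, separated and followed by stretches of $2R$ steps. Let $\mathcal T=\{\tau_1<\dots<\tau_{2^k}\}$ be the centres of the plateaus, and let $I=(2^k+1)R$. Read $y(S_l)=b_{\tau_l}-lR$. Every $y$ with values in $\{0,\dots,R\}$ comes from an admissible path. The terms of $Q$ and $s$ that involve a single $y(S_l)$ go into the tables at $\tau_l$.

In the stretch between $\tau_l$ and $\tau_{l+1}$, charge the constant $J_lR^2$, plus $J_l(2(p-R)-1)$ for each $p$ such that the $p$-th step rises. These charges are affine in $b$, so they fit in the tables. If the stretch has $R+d$ rises, the charge is smallest when they come first, and it then equals $J_ld^2$. So the smallest $U(b)$ compatible with $y$ is $Q(y)$.

Finally, add to $U_{\tau_l}$ a penalty whenever $b_{\tau_l}-lR\notin\{0,\dots,R\}$, large enough to force $U>s^2$. A penalty of $O(\log^2T)$ bits suffices. ∎

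Any larger $R$ also works, so we may assume that $T$ exceeds any given constant.

## 6 Proofs of Theorems 4.1 and 4.3

### 6.1 The sample

Fix a path problem with entries of $O(\log^2T)$ bits. Put
$$W=T+\sum_t\max|U_t|+\sum_\tau\max|s_\tau|,\qquad \eta=W^{-3}.$$
Let $L=T^K$, where $K$ is a large absolute integer, and set
$$M=L^7,\qquad m=L^5,\qquad N=L^3,\qquad \delta=m/M=L^{-2},\qquad \sigma_0=L^5.$$

We write $X=\tilde O(Y)$ if $|X|\le T^CY$ for large $T$, with an absolute constant $C$ that does not depend on $K$. For example, $\log L=\tilde O(1)$. Only finitely many such constants occur. We take $K$ so large that every term $\tilde O(L^{-1/2})$ below tends to $0$ as $T\to\infty$.

The sample consists of the following atoms.

**Background.** Let $\varphi$ be the standard Gaussian density and $f_0(z)=Me^{-50}\varphi(z/\sigma_0)$. At each $z\in L^{-1}\mathbb Z$ with $|z|\ge L^4$, place a nonnegative integer number of observations lying in $(f_0(z)/L-2,\ f_0(z)/L]$, symmetrically in $z$. All of them satisfy $|z|\le\sigma_0\sqrt{12\log L}$. Comparing sums with integrals, their number and standard deviation are
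$$n_0=Me^{-50}\sigma_0\,(1+\tilde O(L^{-1})),\qquad \hat\sigma=\sigma_0\,(1+\tilde O(L^{-1})).$$
Put $\Lambda=n_0/\hat\sigma$, and define $a=10+o(1)$ by
$$\log\Lambda=\log M-a^2/2+\delta(I+1).\tag{5}$$
Let $\xi_t=(2t-T-1)a$. For $1\le t\le T$ we call $\xi_t$ the *site* $t$.

**Anchors.** For $0\le t\le T$, anchor $t$ has multiplicity $M$ and position $\xi_t+a$. Site $t$ is thus halfway between anchors $t-1$ and $t$.

**Tokens.** For $1\le t\le T$ and $1\le j\le I$, token $(t,j)$ has multiplicity $m$ and position
$$\xi_t+a\delta(I-2j+1)+\varepsilon_{t,j}.$$
The vector $\varepsilon$, with $\|\varepsilon\|_\infty\le L^{-3}$, is chosen in Section 6.4. Note that $j$ increases from right to left.

**Probes.** For $\tau\in\mathcal T$, $|t-\tau|\le1$ and $0\le j\le I$, probe $(t,j)$ has multiplicity $N+\tilde O(L)$ and position
$$\xi_t+a\delta(I-2j)+O(L^{-3}).$$
We require that the three probes with the same $\tau$ and $j$ together have
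$$\text{size }3N,\qquad\text{sum }3N\xi_\tau+\eta s_\tau(j),\qquad\text{sum of squares }N(3\xi_\tau^2+8a^2).\tag{6}$$

To see that this is possible, centre at $\xi_\tau$. The required moments become $3N$, $\eta s_\tau(j)$ and $8a^2N-2\xi_\tau\eta s_\tau(j)$. Let $\zeta=a\delta(I-2j)$. The Vandermonde system at $\zeta-2a$, $\zeta$, $\zeta+2a$ has real solutions $N+\tilde O(N\delta)$. Round them to integers with sum $3N$, which changes the other two moments by $O(1)$. As functions of the two outer positions, these moments divided by $N$ have a Jacobian close to the invertible matrix $\left(\begin{smallmatrix}1&1\\-4a&4a\end{smallmatrix}\right)$. Displacements of size $O(1/N)$, found by solving a quadratic equation, therefore restore (6).

**Markers.** There is one observation at $-L$ and one at $L+\eta x$, where $|x|\le W$. For Theorem 4.1 we will take $x=0$.

**Switch.** The last atom has multiplicity $M'=e\Lambda\exp(-L^{-4})+O(1)\le M$ and position $z_*\in[L^3,2L^3]$.

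Observations in tokens and probes are called *light*. There are $\tilde O(L^5)$ of them. Moreover $n-n_0=\tilde O(L^7)$ and $n=\Theta(L^{12})$.

### 6.2 The classes of an optimal partition

Call a partition *regular* if it has the following form:

- one class $A_\infty$ contains the background and the markers;
- anchor $t$ lies in a class $A_t$, and $A_0,\dots,A_T,A_\infty$ are distinct;
- each light observation of site $t$ lies in $A_{t-1}$, $A_t$ or $A_\infty$;
- the switch either lies in $A_\infty$ or is a class by itself.

A regular partition has $T+2$ or $T+3$ classes, according to the status of the switch.

**Lemma 6.1.** *Every optimal partition is regular.*

*Proof.* Let $\Pi$ be optimal, and put $h_A=\log(f_A/f_0)$. Every $g_\theta$ is unimodal and bounded by $1$, so
$$L^{-1}\sum_{z\in L^{-1}\mathbb Z}g_\theta(z)\le1+L^{-1}.\tag{7}$$

**A wide class exists.** Compare $\Pi$ with the partition made of the background and of singletons. For the background class, $h=\tilde O(L^{-1})$ on the sample. Also $f_A\le n$ for every class. So the optimality of $\Pi$ gives
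$$\sum_{A\in\Pi}\ \sum_{z\in A\cap\text{background}}h_A(z)\ge-\tilde O(n/L).$$
Add $1$ to each term, take positive parts, and bound the multiplicities by $f_0/L=|A|g_Ae^{-h_A}/L$. With $\psi(h)=(1+h)_+e^{-h}$, we obtain
$$\sum_{A\in\Pi}|A|\ L^{-1}\!\!\sum_{z\in L^{-1}\mathbb Z}g_A(z)\,\psi(h_A(z))\ge n-\tilde O(n/L).$$
Now $\psi(h)\le1-\frac14\min(h^2,1)$ and $\sum_A|A|=n$. By (7), some class $A_\infty$ satisfies
$$L^{-1}\sum_{z\in L^{-1}\mathbb Z}g_{A_\infty}(z)\min\big(h_{A_\infty}(z)^2,1\big)=\tilde O(L^{-1}).$$

Let $(\mu,\sigma)$ be its parameter and put $P(u)=h_{A_\infty}(\mu+\sigma u)$. Each of the ranges $[-3,-2]$, $[-1,1]$ and $[2,3]$ of $u$ has a weight bounded below in the last sum. So each contains a point where $P=\tilde O(L^{-1/2})$. Since $P$ has degree at most two, all its coefficients are $\tilde O(L^{-1/2})$.

The coefficients of $u^2$ and $u$ are $(\sigma^2/\sigma_0^2-1)/2$ and $\mu\sigma/\sigma_0^2$. Thus $\sigma\sim\sigma_0$ and $\mu=o(\sigma_0)$, and the sample lies in a range $|u|=O(\sqrt{\log L})$. Consequently
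$$f_{A_\infty}=(1+o(1))f_0\quad\text{uniformly on the sample.}\tag{8}$$
At an anchor, the score of $A_\infty$ is at most $\log M-50+o(1)$. By Lemma 2.1(3), $A_\infty$ contains no anchor.

**The other classes are narrow.** Let $A\ne A_\infty$. By Lemma 2.1(2) and (8),
$$\sum_{z\in A}g_A(z)/f_0(z)\ge e-o(1).$$
The background contributes at most $1+L^{-1}$, by (7). On $[-L^4,L^4]$ we have $f_0=\Theta(M)$, so the light observations and the markers contribute $o(1)$. The anchors and the switch must therefore contribute at least $1$.

Hence $A$ contains one of them, and $\sigma_A=O(T)$ because $g_A\le1/\sigma_A$. By Lemma 2.1(3), $\ell_A\ge-1$ on $A$. The diameter of $A$ is thus at most $2\sigma_A\sqrt{2\log(en)}=\tilde O(1)$. So $A$ is either the switch alone, or a union of $q\ge1$ anchors and light atoms.

Suppose that $q\ge2$. Anchors are $2a$ apart, so $|A|\sim qM$ and
$$v_A\ge(1-o(1))\,a^2(q^2-1)/3\ge(1-o(1))\,a^2q^2/4 .$$
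This gives $\ell_A\le\log(3M/a)<\log M-1$, contrary to Lemma 2.1(3).

Each anchor therefore has its own class $A_t$, and
$$\sigma_{A_t}=1,\qquad |A_t|=M(1+\tilde O(\delta)),\qquad \mu_{A_t}=\xi_t+a+\tilde O(\delta).\tag{9}$$
At site $t$, the scores of $A_{t-1}$ and $A_t$ exceed those of all other anchor classes. Lemma 2.1(1) completes the proof. ∎

### 6.3 From partitions to paths

Estimate (9) holds in every regular partition. If a class $A$ consists of the background and $\tilde O(L^7)$ observations in $[-2L^3,2L^3]$, its size and variance are $n_0$ and $\hat\sigma^2$ up to factors $1+\tilde O(L^{-5})$, and its mean is $\tilde O(L^{-2})$. Hence
$$\ell_A(z)=\log\Lambda-\frac{z^2}{2\hat\sigma^2}+\tilde O(L^{-5})\qquad(|z|\le2L^3).\tag{10}$$
Put $\omega=a^2/2-1-\log M-\delta I$. By (3), (5) and (10), each light observation added to $A_\infty$ raises its cost by
$$\omega-\delta+\tilde O(L^{-5}).\tag{11}$$

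For a path $b$ and a status of the switch, let $\Pi_b$ be the regular partition defined at each site $t$ as follows:

- $A_t$ receives the tokens with $j\le b_t$ and the probes with $j<b_t$;
- $A_{t-1}$ receives the tokens and probes with $j>b_t$;
- $A_\infty$ receives the probe $(t,b_t)$, if the site has probes.

**Lemma 6.2.** *Every optimal partition $\Pi$ coincides with some $\Pi_b$, except possibly on the probes $(t,b_t)$. Moreover $c(\Pi)=c(\Pi_b)+\tilde O(L)$.*

*Proof.* Near site $t$, the scores of $A_{t-1}$, $A_\infty$ and $A_t$ have slopes $-a+o(1)$, $o(1)$ and $a+o(1)$. By Lemma 2.1(1), these classes occur there in this order from left to right. So there are integers $0\le b_t\le b_t'\le I$ such that the tokens with $j\le b_t$ lie in $A_t$, those with $j>b'_t$ lie in $A_{t-1}$, and the others lie in $A_\infty$. Put
$$b_0=0,\qquad b'_{T+1}=I,\qquad u_t=b'_{t+1}-b_t,\qquad G=\sum_{t=1}^T(b_t'-b_t).$$
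Then $\sum_{t=0}^Tu_t=I+G$.

Let $A_t$ contain $\Delta_t$ light observations, at signed distances $d_i$ from its anchor. By (1),
$$c(A_t)=-(M+\Delta_t)\log(M+\Delta_t)+\frac12\sum_id_i^2-\frac{(\sum_id_i)^2}{2(M+\Delta_t)} .$$
Since $m^3/M^2=L$, a second-order expansion gives
$$c(A_t)=-M\log M+(\omega+\delta I)\Delta_t+\frac12\sum_i(d_i^2-a^2)-\frac{\Delta_t^2+(\sum_id_i)^2}{2M}+\tilde O(L).$$
The class has $p=b_t$ tokens on its left and $q=I-b'_{t+1}$ on its right. Whatever probes it contains,
$$\Delta_t=m(p+q)+\tilde O(L^3),\qquad\sum_id_i=ma(q-p)+\tilde O(L^3),\tag{12}$$
$$\frac12\sum_i(d_i^2-a^2)=-m\delta a^2\big[p(I-p)+q(I-q)\big]+\tilde O(L+m\|\varepsilon\|_\infty).$$
Substitute these, using $m\delta=L^3$ and $p+q=I-u_t$. With $J=(a^2-1)/2$, we find
$$c(A_t)=-M\log M+\omega\Delta_t+JL^3(u_t^2-I^2)+\tilde O(L+m\|\varepsilon\|_\infty).\tag{13}$$

We now sum over $t$ and use (11). Up to a constant that depends only on the status of the switch, the total cost is
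$$L^3\Big[J\sum_tu_t^2-G\Big]+\tilde O(L^2)=L^3\Big[JI+J\sum_tu_t(u_t-1)+(J-1)G\Big]+\tilde O(L^2).$$
The same computation applies to the partition associated with any path, for which the bracket equals $JI$. Since $J>2$, optimality forces $G=0$ and $u_t\in\{0,1\}$ for all $t$. Thus $b$, completed by $b_{T+1}=I$, is a path. The left-to-right order of the classes then places every probe $(t,j)$ with $j\ne b_t$ as in $\Pi_b$.

By (5), (9) and (10), the three scores at site $t$ equal $\log M-a^2/2+\tilde O(\delta)$ in every regular partition. By (3), moving the remaining probes one observation at a time changes the cost by $\tilde O(N\delta)=\tilde O(L)$. ∎

### 6.4 Exact adjustment of the costs

The errors above are far larger than the differences we want to encode. We remove them by moving the tokens. Define
$$V=n_0\hat\sigma^2+2L^2+N\sum_{\tau\in\mathcal T}(3\xi_\tau^2+8a^2),\qquad \kappa=\frac{\eta^2}{2V}.$$
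Let $C(b,\varepsilon)$ be the total cost of the classes $A_0,\dots,A_T$ in $\Pi_b$. It does not depend on $x$, $z_*$ or the status of the switch.

**Lemma 6.3.** *There are $\varepsilon$ with $\|\varepsilon\|_\infty\le L^{-3}/2$ and a constant $C_0$ such that, for every path $b$,*
$$C(b,\varepsilon)=C_0+L^2\operatorname{rise}(b)+\kappa U(b).\tag{14}$$
*The vector $\varepsilon$ can be computed to $p$ bits in time $(Lp)^{O(1)}$.*

*Proof.* A *flip* $(t,j)$ changes one path into another by raising $b_t$ from $j-1$ to $j$. Flips and their inverses connect all paths. It is therefore enough that both sides of (14) have the same increment under each flip.

In a flip, necessarily $b_{t-1}=j-1$ and $b_{t+1}=j$, and the only anchor classes that change are $A_{t-1}$ and $A_t$. So the increments $D_{t,j}(\varepsilon)$ of the left side and $D^0_{t,j}$ of the right side do not depend on the rest of the path. We have $|D^0_{t,j}|\le L^2+1$. Set $\varepsilon_{t,j}=0$ when no flip $(t,j)$ exists. There remain as many equations as unknowns.

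On every path, $\sum_tu_t^2=I$. The sum $\sum_t\Delta_t$ is constant up to $\tilde O(L)$, since $A_\infty$ receives $3|\mathcal T|$ probes of multiplicity $N+\tilde O(L)$. Hence (13) gives $D_{t,j}(0)=\tilde O(L)$.

If a token at position $z$ lies in an anchor class $A$, the derivative of $c(A)$ with respect to $z$ is $m(z-\mu_A)$. By (9), it equals $ma+\tilde O(m\delta)$ when the anchor is to the left of the token, and $-ma+\tilde O(m\delta)$ when it is to the right. In the flip $(t,j)$, token $(t,j)$ passes from the left class to the right class, and no other token changes class. Therefore, on the cube $\|\varepsilon\|_\infty\le L^{-3}/2$,
$$\frac{\partial D_{t,j}}{\partial\varepsilon_{t',j'}}=-2ma\,\mathbf 1_{(t',j')=(t,j)}+\tilde O(m\delta).$$
The map $\varepsilon\mapsto\varepsilon+(D(\varepsilon)-D^0)/(2ma)$ thus has Lipschitz constant $\tilde O(\delta)\le1/2$ for the maximum norm. It sends $0$ to a point of norm at most $L^{-3}/4$. It is a contraction of the cube, and its iterates converge geometrically to a solution. ∎

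From now on $\varepsilon$ is this vector.

**Lemma 6.4.** *Every optimal partition equals $\Pi_b$ for an admissible path $b$.*

*Proof.* Fix the status of the switch. By (11), the cost of $A_\infty$ in $\Pi_b$ is constant up to $\tilde O(L)$. By (14), $c(\Pi_b)$ equals a constant plus $L^2\operatorname{rise}(b)+\tilde O(L)$. So the path given by Lemma 6.2 is admissible.

At a site $t$ with probes we then have $b_{t-1}=b_t=b_{t+1}=j$. By (12), in the optimal partition both $A_{t-1}$ and $A_t$ have size $M(1+\delta I+\tilde O(L^{-4}))$. Both means are displaced from their anchors by $a\delta(I-2j)+\tilde O(L^{-4})$.

Probe $(t,j)$ is thus at distance $a+\tilde O(L^{-3})$ from both means, and both scores there equal
$$\log M-a^2/2+\delta I+\tilde O(L^{-3}).$$
By (5) and (10), the score of $A_\infty$ is larger by $\delta+\tilde O(L^{-3})>0$. Lemma 2.1(1) puts the probe in $A_\infty$. ∎

Write $\Pi_b^{\rm in}$ when the switch lies in $A_\infty$, and $\Pi_b^{\rm out}$ when it is alone. By (1), a class with size $n'$, sum $S'$, sum of squares $V'$ and variance at least $1$ has cost
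$$\frac{n'}2\Big[1+\log\frac{V'}{n'^3}+\log\Big(1-\frac{S'^2}{n'V'}\Big)\Big].\tag{15}$$

Let $b$ be admissible. The background is symmetric, and $\sum_{\tau\in\mathcal T}\xi_\tau=0$. By (6), the class $A_\infty$ of $\Pi_b^{\rm out}$ has a size independent of $b$, and
$$S'=\eta\,(s(b)+x),\qquad V'=V+2L\eta x+\eta^2x^2 .$$
Recall that $|s(b)+x|\le2W$ and $\eta=W^{-3}$. Expanding the last logarithm in (15) and using (14), we get, uniformly over admissible $b$,
$$c(\Pi_b^{\rm out})=C_1(x)+\kappa\big[U(b)-(s(b)+x)^2\big]+o(\kappa).\tag{16}$$
Here $C_1(x)$ is explicit and does not depend on $b$ or $z_*$.

Finally, add the observations of the switch to $A_\infty$ one at a time. By (3), (10) and the choice of $M'$,
$$c(\Pi_b^{\rm in})-c(\Pi_b^{\rm out})=M'\Big[\frac{z_*^2}{2\hat\sigma^2}-L^{-4}+\tilde O(L^{-5})\Big].\tag{17}$$
This difference is of order $L^3$ at both ends of the range of $z_*$. It is negative at $z_*=L^3$ and positive at $z_*=2L^3$.

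### 6.5 End of the proofs

*Proof of Theorem 4.1.* Use the path problem of Proposition 5.2 and take $x=0$.

In $\Pi_b^{\rm in}$, with $b$ admissible, the class $A_\infty$ has sum $S'=M'z_*+\eta s(b)\ge2$. Its size and its sum of squares $V'\le2V$ do not depend on $b$. The derivative of (15) with respect to $S'$ is at most $-S'/V'\le-1/V$. So a unit increase of $s(b)$ lowers the cost by at least $\eta/V=2\kappa W^3$, which exceeds the whole range of $\kappa U$.

Therefore, for every $z_*$, the cost $c(\Pi_b^{\rm in})$ is minimized over admissible paths by a path $b^*$ that first maximizes $s$ and then minimizes $U$. Both functions are sums of table entries, so dynamic programming finds $b^*$ in polynomial time.

By (16) and (17), the continuous function
$$z_*\longmapsto c(\Pi_{b^*}^{\rm in})-C_1(0)-\kappa/2$$
changes sign on $[L^3,2L^3]$. By bisection, choose $z_*$ at which its absolute value is at most $\kappa/8$.

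If the system has a solution, (16) shows that the best admissible $\Pi_b^{\rm out}$ costs $C_1(0)+o(\kappa)$. If it has none, then $U-s^2\ge1$ on admissible paths, and this cost is at least $C_1(0)+\kappa-o(\kappa)$. By Lemma 6.4, all optimal partitions have $T+3$ classes in the first case and $T+2$ in the second. We take $r_0=T+2$.

It remains to make the sample rational. Replace each position not given as a rational by a dyadic number within $\kappa/n^3$ of it. The derivative of a cost with respect to one observation is $(z-\mu_A)/\sigma_A^2$, which is at most $\sqrt n$ in absolute value. So all costs change by $o(\kappa)$. The proofs of Lemmas 6.1, 6.2 and 6.4 are unaffected by errors $L^{-10}$ in these positions, and they use (14) only up to $\tilde O(L)$. They therefore apply to the rounded sample, and the comparison above is unchanged.

The same derivative bound shows that the bisection needs $O(\log(n/\kappa))$ steps. Since $\log(1/\kappa)=O(\log^2T)$ and $n=\Theta(T^{12K})$, the bit length is $O(\log^2n)$ and the construction takes time $T^{O(1)}$. ∎

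*Proof of Theorem 4.3.* Take $B=2^k$ and the system in which all values are allowed. It has $2^{k^2}$ solutions. By Proposition 5.2, $s$ takes $2^{k^2}$ values on the admissible paths with $U=s^2$.

Build the sample for the tables $(2U,s)$, with $z_*=2L^3$, and round it as above. Then $\log n=\Theta(k)$, and only one observation depends on $x$. By Lemma 6.4 and (17), every optimal partition is some $\Pi_b^{\rm out}$ with $b$ admissible. The bracket in (16) is now
$$2U(b)-(s(b)+x)^2=2\big(U(b)-s(b)^2\big)+(s(b)-x)^2-2x^2 .$$
Let $x$ be one of the $2^{k^2}$ values above. The bracket is integer valued, its minimum is $-2x^2$, and every minimizer satisfies $s(b)=x$. The partition $\Pi_b^{\rm out}$ determines $b$, so different values of $x$ have no optimal partition in common. Finally, $2^{k^2}\ge n^{c_0\log n}$ for an absolute constant $c_0>0$. ∎
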